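# Stochastic Symmetric Nonnegative Matrix Factorization Without the Aggregate: Stationary Points from a Constant-Size Principal Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting method of Lu, Hong and Wang for stochastic symmetric nonnegative matrix factorization (SymNMF) owes its fast rate to an $N\times N$ running average of the samples. We ask how much of this matrix has to be kept, and show that a principal block of size independent of $N$ is enough. *Every* stationary point of a mildly regularized rank-$K$ problem on $\mathrm{poly}(K/\epsilon)$ random nodes extends to an $\epsilon$-stationary point of the whole problem with nearly the same objective value. The extension is a single nonnegative least-squares sweep, and no eigengap, separability or conditioning is assumed. This leads to a one-pass algorithm with the optimal $O(\epsilon^{-2})$ sample complexity and $O(NK)+\mathrm{poly}(K/\epsilon)$ memory. Earlier guarantees need $N^2$ memory or $\epsilon^{-3}$ samples.

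## 1 Introduction

SymNMF clusters $N$ nodes by fitting their similarity matrix with $XX^T$, where $X\in\mathbb R^{N\times K}$ is entrywise nonnegative [3]. When the similarities are observed repeatedly and with noise, one is led to the problem studied by Lu, Hong and Wang [1],

$$\min_{X\ge0}\ f(X)=\tfrac12\,\mathbb E_Z\|XX^T-Z\|_F^2, \tag{1}$$

in which independent copies of $Z$ arrive one at a time.

The analysis in [1] separates two ways of using the samples. With a fixed mini-batch, the iterates only reach a neighborhood of the stationary points. With the *aggregate*, the average of all past samples, the stated rate for the squared optimality gap is $1/T$. The aggregate has $N^2$ entries and fills in even when the samples are sparse, whereas the factor has only $NK$ entries. How much of the aggregate is needed for the fast rate?

Two facts shape this question. First, $X=0$ is always stationary. We therefore ask for an $\epsilon$-stationary point whose objective value is at most $O(\epsilon)$ above that of a given starting point. Second, compressing the aggregate does not go far enough: any summary that preserves all gradients to accuracy $\epsilon$ takes $\Omega(N/\epsilon^2)$ bits (Proposition 1). We instead keep the aggregate only on a few *landmark* nodes, carry out all of the nonconvex optimization there, and prove that stationarity passes to the other nodes.

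**Related Works.** Deterministic SymNMF solvers [2–5] update all $N$ rows in every iteration. Among stochastic methods with $O(NK)$ memory, mini-batch projected gradient needs $O(\epsilon^{-4})$ samples [6] and recursive variance reduction needs $O(\epsilon^{-3})$ [7, 8], once the domain is made compact. The latter order is optimal for first-order methods on general objectives [9]. The sketching methods of Hayashi et al. [10] and Chaudhry and Rebrova [11] compress the data or the least-squares subproblems, but still iterate on full-size factors. Global optimization is strongly NP-hard already for $K=2$ [12].

Solving a problem on a sample and extending the solution is an old idea. It underlies length-squared sampling [13, 14], the Nyström method [15] and property testing [16]. Random principal submatrices are known to estimate the values of dense quadratic programs [17] and the eigenvalues of a matrix [18, 19]. The last two works are technically the closest to ours. We borrow their split of the spectrum into large and small eigenvalues, and our clipping rule is a variant of their removal of large entries. Resource bounds that are linear in $NK$ up to an additive $\mathrm{poly}(K/\epsilon)$ term are known for PCA [20]. These results concern spectra or global optima. We know of none that transfers all stationary points of a constrained nonconvex factorization, which is what a polynomial-time local solver requires.

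**Contributions of This Paper.**

- We prove that, on $m=\tilde O(K^{10/3}\epsilon^{-8/3})$ landmarks, all stationary points simultaneously extend to $\epsilon$-stationary points of the full problem. For a known matrix, SymNMF then costs one least-squares sweep plus a computation independent of $N$.
- We give a one-pass algorithm for (1) with the guarantees in Table 1. The extension amplifies noise when the factor is ill-conditioned, and we remove this loss by a convex repair step.

*Table 1: Samples and memory for an $\epsilon$-stationary point, at a fixed noise level.*

| Method | Samples | Memory |
|---|---|---|
| Mini-batch projected gradient [6] | $\epsilon^{-4}$ | $NK$ |
| Variance reduction [7, 8] | $\epsilon^{-3}$ | $NK$ |
| Splitting with the aggregate [1] | $\epsilon^{-2}$ | $N^2$ |
| This paper | $\epsilon^{-2}$ | $NK+\mathrm{poly}(K/\epsilon)$ |

The proofs are in the supplemental materials after the references.

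## 2 Landmark Extension for SymNMF

### 2.1 Main Assumptions

We write $M_i$ for the $i$th row of $M$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A failure probability $\beta\in(0,1)$ is fixed throughout. The constants $c,C,C_0$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $\beta$. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$.

- **A1) Mean.** The samples are i.i.d. symmetric matrices with mean $\bar Z$.
- **A2) Variance.** $\mathbb E\|Z-\bar Z\|_F^2\le\sigma^2$ for a known $\sigma>0$.
- **A3) Normalization.** $\|\bar Z\|_F\le1$, and the starting point $X_0\ge0$ has $f(X_0)\le f(0)$.

The samples need not be bounded or nonnegative. For symmetric $M$, put

$$g_M(X)=\tfrac12\|X^TX\|_F^2-\langle X,MX\rangle,\qquad \nabla g_M(X)=2(XX^T-M)X. \tag{2}$$

Then $f-g_{\bar Z}$ is constant, and A3 implies $\|X_0^TX_0\|_F\le2$.

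We count memory in real numbers. Eigendecompositions of $K\times K$ matrices and nonnegative least-squares (NNLS) problems in $K$ variables are assumed to be solved exactly.

### 2.2 The Problem Formulation on the Landmarks

Let $A\in\mathbb R^{N\times N}$ be symmetric, let $p$ be a positive probability vector, and let $\kappa\ge1$ satisfy

$$\|A\|_F\le2,\qquad \|A_i\|^2\le\kappa^2p_i\quad\text{for all }i. \tag{3}$$

Draw landmarks $i_1,\dots,i_m$ independently from $p$, with $m\ge3$. Let $P\in\mathbb R^{m\times N}$ have rows $e_{i_a}^T/\sqrt{mp_{i_a}}$. The *landmark matrix* $\hat A$ is $PAP^T$ with every entry clipped to $[-\kappa/\sqrt m,\ \kappa/\sqrt m]$.

Fix $\gamma\in(0,1]$. Let $H(X)$ be $X^TX$ with every eigenvalue below $\gamma$ raised to $\gamma$. This is the Frobenius projection of $X^TX$ onto $\{H\succeq\gamma I\}$. Define $F_M(X)=g_M(X)-\frac12\|H(X)-X^TX\|_F^2$, so that

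$$\nabla F_M(X)=2\big(XH(X)-MX\big),\qquad g_M-\tfrac12K\gamma^2\le F_M\le g_M. \tag{4}$$

The two objectives coincide wherever $X^TX\succeq\gamma I$.

The landmark problem is to minimize $F_{\hat A}$ over nonnegative $m\times K$ matrices. We call $\hat X\ge0$ a *landmark solution* if it is stationary up to tolerance $1/m$:

$$\hat XH(\hat X)-\hat A\hat X=\hat S+\hat R,\qquad \hat S\ge0,\quad\langle\hat S,\hat X\rangle=0,\quad\|\hat R\|_F\le1/m. \tag{5}$$

### 2.3 The Framework of Landmark Extension

For $H\succ0$, define the NNLS sweep

$$\Phi_H(B)=\arg\min_{X\ge0}\ \tfrac12\|XH^{1/2}\|_F^2-\langle B,X\rangle . \tag{6}$$

It separates over the rows. A matrix $X\ge0$ equals $\Phi_H(B)$ exactly when $S=XH-B$ satisfies $S\ge0$ and $\langle S,X\rangle=0$. Completing the square gives

$$\Phi_H(B)H^{1/2}=\pi_H(BH^{-1/2}), \tag{7}$$

where $\pi_H$ projects each row onto the cone $H^{1/2}\mathbb R^K_+$. The map $\pi_H$ is nonexpansive and positively homogeneous on each row. In particular, $\pi_H(PM)=P\pi_H(M)$.

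The *extension* of a landmark solution $\hat X$ is

$$X^\star=\Phi_H(AP^T\hat X),\qquad H=H(\hat X). \tag{8}$$

Given $\hat X$, row $i$ of $X^\star$ depends only on the similarities between node $i$ and the landmarks.

For a target accuracy $\epsilon\le1/K$ we take $\gamma=(\epsilon^2/K)^{1/3}$. Then

$$\epsilon\le\gamma\le1/K,\qquad\sqrt K\gamma^{3/2}=\epsilon,\qquad K\gamma^2\le\epsilon. \tag{9}$$

We take for $m$ the least integer $m\ge3$ with

$$\delta:=C_0\,\kappa^2K\,\frac{\log m}{\sqrt m}\le\gamma^2, \tag{10}$$

where $C_0$ is a sufficiently large constant.

### 2.4 Implementation on a Stream

Let $n=\lceil\sigma^2/\epsilon^2\rceil$. Every sample mean below is taken over fresh samples. No mean is ever formed; only the indicated linear functions of it are accumulated.

**The Weights.** Let $L=\lceil14\log(1/\epsilon)\rceil$. For $l=1,\dots,L$ in turn, compute $Z^{(l)}u_l$, where $Z^{(l)}$ is a mean of $\lceil n/L\rceil$ samples and $u_l$ is an independent standard Gaussian vector. Set

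$$w_i=4\sum_{l=1}^L(Z^{(l)}u_l)_i^2+\|(X_0)_iH(X_0)^{1/2}\|^2+\frac1N,\qquad p_i=\frac{w_i}{\sum_jw_j},\qquad\kappa^2=16\sum_jw_j. \tag{11}$$

**The Landmark Block.** Let $Z'$ be a mean of $n$ samples. The Alon–Matias–Szegedy sketch [21] is a random linear map, with $O(\log 2N)$ words of description and output, that estimates the squared norm of a given vector within a factor 2 with probability $1-\beta/(20N)$. Draw one such map, and let $r_i$ be its estimate of $\|Z'_i\|^2$. Let $D$ be the diagonal matrix with $D_{ii}=\mathbf 1\{r_i\le8w_i\}$, and put $A=DZ'D$. To form $\hat A$, we need only the landmark block of $Z'$ and the sketches of the landmark rows.

**The Noisy Extension.** The columns $AP^T$ were not stored, so (8) cannot be evaluated. With $H=H(\hat X)$ and two further means $Z'',Z'''$ of $n$ samples each, compute

$$B_1=Z''DP^T\hat X,\quad X_1=\Phi_H(B_1),\quad S_1=X_1H-B_1,\quad Q=(X_1X_1^T-Z''')X_1-S_1. \tag{12}$$

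**The Repair.** The point $X_1$ is only guaranteed to lie within $O(\epsilon/\sqrt\gamma)$ of $X^\star$. To recover accuracy $\epsilon$, put $R=X_1X_1^T-\bar Z$ and consider the convex function $\Psi=\phi+e$ on $X\ge0$, where

$$\phi(X)=\tfrac12\|R(X-X_1)+Q\|_F^2,\qquad e(X)=\langle S_1,X\rangle+\tfrac12\|(X-X_1)H^{1/2}\|_F^2. \tag{13}$$

Let $\ell=(1+\|X_1\|^2)^2$. Let $R'_t$ and $R''_t$ be obtained from $R$ by replacing $\bar Z$ with two independent means of $\lceil4\sigma^2/\gamma\rceil$ samples. As in [1], each iteration thus uses two independent groups of data. The proximal stochastic gradient step for $\Psi$ is

$$\nabla_t=R'_t\big(R''_t(X_t-X_1)+Q\big),\qquad X_{t+1}=\Phi_{H+2\ell I}\big(B_1-\nabla_t+2\ell X_t\big). \tag{14}$$

**Algorithm 1** (Landmark SymNMF)

1. Input $X_0,\epsilon,\sigma$. Compute the weights (11) and draw $m$ landmarks.
2. Accumulate the landmark matrix $\hat A$.
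3. Run projected gradient descent on $F_{\hat A}$ from $PX_0$ until (5) holds.
4. Compute (12).
5. For $t=1,\dots,s$, with $s=\lceil1/\gamma\rceil$, apply (14).
6. Output $\bar X=\frac1s\sum_{t=2}^{s+1}X_t$.

## 3 Convergence Analysis

We measure stationarity by the projected gradient

$$\mathcal G_M(X)=\big\|X-\mathrm{proj}_+[X-\nabla g_M(X)]\big\|_F=\big\|\min\{X,\nabla g_M(X)\}\big\|_F,$$

where the minimum is entrywise. We call $X\geq0$ *$\epsilon$-stationary* if $\mathcal G_M(X)\le\epsilon$. Since $\min\{x,2s\}^2\le2xs$ for $x,s\ge0$, all $X,S\ge0$ satisfy

$$\mathcal G_M(X)\le\sqrt{2\langle S,X\rangle}+2\|(XX^T-M)X-S\|_F. \tag{15}$$

The main difficulty is that $\hat X$ has $mK$ free entries, all chosen after the landmarks are seen. Stationarity removes this freedom. It forces every row of $\hat XH^{1/2}$ to be close to the same Lipschitz function of the corresponding row of $PA$. These functions form a class whose complexity does not depend on $N$, so their moments on the landmarks match their moments on the whole network.

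**Theoretical Results.** The first theorem is the extension principle. It allows any $\gamma\in(0,1]$ and any $m$ satisfying (10).

**Theorem 1.** *Suppose (3) and (10) hold. With probability at least $1-\beta$, the extension $X^\star$ of every landmark solution $\hat X$ satisfies*

$$\mathcal G_A(X^\star)\le\frac{5\delta}{\sqrt\gamma}+3\sqrt k\,\gamma^{3/2},\qquad|g_A(X^\star)-g_{\hat A}(\hat X)|\le5\delta,$$

*where $k\le K$ is the number of eigenvalues of $\hat X^T\hat X$ below $\gamma$.*

For fixed $K$ and $\kappa$, and up to logarithms, the gap is $O(m^{-1/2})$ for well-conditioned factors. Taking $\gamma=\sqrt\delta$, it is $O(m^{-3/8})$ for all factors.

The second theorem shows that good solutions survive the restriction to the landmarks. Call $X\ge0$ *covered* if $\|X^TX\|_F\le2$ and $\|X_iH(X)^{1/2}\|^2\le\kappa^2p_i$ for all $i$.

**Theorem 2.** *Suppose (3) and (10) hold.*

1. *For each fixed covered $X$, with probability at least $1-\beta$, $\ g_{\hat A}(PX)\le g_A(X)+C\delta$.*
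2. *Every minimizer of $F_A$ over $X\ge0$ is covered.*
3. *With probability at least $1-\beta$, $\ |\min_{X\ge0}g_{\hat A}-\min_{X\ge0}g_A|\le CK\delta$.*

Thus, for bounded $\kappa$, a block of order $\tilde O(K^4/\epsilon^2)$ determines the optimal value within $\epsilon$. For a known matrix, the two theorems show that the work on all $N$ rows has to be done only once.

**Corollary 1.** *Let $\bar Z$ be given, let A3 hold, and let $\epsilon\le1/K$. With probability at least $1-\beta$, one can find $X\ge0$ with $\mathcal G_{\bar Z}(X)\le8\epsilon$ and $f(X)\le f(X_0)+C\epsilon$ using $O(K\,\mathrm{nnz}(\bar Z)+NK^2)+\mathrm{poly}(K/\epsilon)$ operations and $N$ NNLS solves in $K$ variables.*

The next theorem answers the question of the introduction.

**Theorem 3.** *Suppose A1–A3 hold and $\epsilon\le c/K$. With probability at least $1-\beta$, Algorithm 1*

1. *reads $O(\sigma^2/\epsilon^2+1/\epsilon)$ samples, each once, and runs in polynomial time;*
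2. *stores $O(NK+m^2)$ numbers, where $m=\tilde O(K^{10/3}\epsilon^{-8/3})$;*
3. *returns $\bar X\ge0$ with $\mathcal G_{\bar Z}(\bar X)\le C\epsilon$ and $f(\bar X)\le f(X_0)+C\epsilon$.*

*If Step 3 is instead initialized by a grid search, at an additional cost of $\exp(\tilde O(mK))$ operations, then $f(\bar X)\le\min_{X\ge0}f+C\epsilon$.*

The sample bound contains neither $N$ nor $K$, and no logarithm. Two routine lower bounds put the theorem in context.

**Proposition 1.** *Let $\epsilon\le1/200$.*

1. *For all $N$ and $K$, an algorithm that under A1–A3 achieves $\mathcal G_{\bar Z}(X)\le\epsilon$ and $f(X)\le f(X_0)+\epsilon$ with probability $2/3$ needs $\Omega(\sigma^2/\epsilon^2)$ samples, whatever its memory.*
2. *Let $N\ge\epsilon^{-2}$. Consider an encoding of the nonnegative symmetric matrices with $\|M\|_F\le1$ that determines $\nabla g_M(X)$ within $\epsilon$ for every $X\ge0$ with $\|X\|_F\le1$. It needs $\Omega(N/\epsilon^2)$ bits.*

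## 4 Conclusion

The stationary points of SymNMF on a random principal block of dimension-free size extend to approximate stationary points of the whole problem. As a result, the sample complexity of the aggregate is attainable with memory proportional to the output, up to a term independent of $N$.

That term has a large exponent, so the saving applies when $N$ is large compared with a polynomial in $K/\epsilon$. We have not tested the method numerically. Our guarantee holds in probability for a prescribed accuracy, whereas that of [1] is in mean square. We do not know whether the exponent $8/3$ can be lowered to 2, or whether the additive term can be removed.

## Supplemental Materials

An event is *likely* if it fails with probability at most $\beta/20$ once the constants in its statement are large enough. No result below uses more than twenty such events. Put

$$\eta=\kappa\frac{\log m}{\sqrt m},\qquad\delta_0=\delta/C_0,\qquad E=P^TP-I.$$

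By (10), $K\eta\le\delta_0\le1$, $\gamma\ge m^{-1/4}$ and $m\ge C_0^2$. We may therefore assume that $m$ exceeds any given constant. The implicit constants in Sections A and B do not depend on $C_0$.

### A Two Sampling Lemmas

We use two published inequalities.

**Fact 1** [14, Theorem 3.1]. Let $y_1,\dots,y_m$ be i.i.d. vectors with $\|y_a\|\le b$ and $\|\mathbb Ey_ay_a^T\|\le1$. If $\alpha=Cb\sqrt{\log m/m}<1$, then $\mathbb E\|\frac1m\sum_ay_ay_a^T-\mathbb Ey_1y_1^T\|\le\alpha$.

Suppose $\|M_i\|^2\le r^2p_i$ for all $i$. Apply Fact 1 to $y_a=M_{i_a}^T/(\rho\sqrt{p_{i_a}})$ with $\rho=\|M\|+2Cr\sqrt{\log m/m}$. This gives

$$\mathbb E\|PM\|\lesssim\|M\|+r\sqrt{\log m/m}. \tag{16}$$

**Fact 2** [22]. Let real functions $h_a$ and vector functions $v_a$ on a countable set satisfy $h_a(x)-h_a(x')\le\|v_a(x)-v_a(x')\|$. Then $\mathbb E\sup_x\sum_a\varepsilon_ah_a(x)\le\sqrt2\,\mathbb E\sup_x\sum_a\langle\xi_a,v_a(x)\rangle$, where the $\varepsilon_a$ and the coordinates of the $\xi_a$ are independent uniform signs.

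**Lemma 1.** *Let $\Pi$ project onto the eigenvectors of $A$ with $|\lambda|\ge\kappa\sqrt{\log m/m}$, and let $J=\Pi P^T$. It is likely that*

$$\|J\|\lesssim1,\qquad\|AP^T-AJ\|\lesssim\eta,\qquad\|\hat A-PAJ\|\lesssim\eta.$$

*Proof.* Dividing $A$ by $\kappa$, assume $\kappa=1$. Put $\theta=\sqrt{\log m/m}$. By Markov's inequality it suffices to bound the three expectations.

Since $\Pi\preceq A^2/\theta^2$, we have $\|\Pi_i\|^2\le p_i/\theta^2$. The first two bounds follow from (16) with $M=\Pi$ and $M=A(I-\Pi)$.

For the third, let $A^c$ be $A$ with entry $(i,j)$ clipped at level $\sqrt{mp_ip_j}$, so that $\hat A=PA^cP^T$. We have

$$\sum_j|A_{ij}-A^c_{ij}|\sqrt{p_j}\le\sum_j\frac{A_{ij}^2}{\sqrt{mp_i}}\le\sqrt{p_i/m}.$$

Schur's test gives $\|A-A^c\|\le m^{-1/2}$. Also $|(A\Pi)_{ij}|\le\|A_i\|\|\Pi_j\|\le\sqrt{mp_ip_j}$. Hence the symmetric matrix $W=A^c-A\Pi$ satisfies

$$\|W\|\le2\theta,\qquad\|W_i\|^2\le4p_i,\qquad|W_{ij}|\le2\sqrt{mp_ip_j},$$

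and $\hat A-PAJ=PWP^T$.

The diagonal part of $PWP^T$ has norm at most $2/\sqrt m$. Its off-diagonal part equals $4\,\mathbb E_\Xi[\Xi PWP^T(I-\Xi)]$, where $\Xi$ is diagonal with independent uniform $\{0,1\}$ entries. For fixed $\Xi$, the surviving rows and columns involve disjoint sets of draws. The expected norm of the off-diagonal part is therefore at most $4\,\mathbb E\|PM\|$, where $M=WP'^T$ and $P'$ is an independent copy of $P$.

By (16), $\mathbb E\|M\|\lesssim\theta$. For each $i$, the ratio $\|M_i\|^2/p_i$ is a sum of $m$ independent variables in $[0,4]$ with total mean at most 4. Thus $\mathbb E\exp(\|M_i\|^2/4p_i)\le\exp(\mathrm e-1)\le6$, and the ratio exceeds $16\log m$ with probability at most $6m^{-4}$.

Let $M'$ be $M$ with all such rows set to zero. Applying (16) conditionally on $P'$ gives $\mathbb E\|PM'\|\lesssim\theta\sqrt{\log m}=\eta$. Every row of $PM$ has norm at most 2, so $\mathbb E\|P(M-M')\|_F^2\le24m^{-3}$. ∎

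Note that $PAJ=J^TAJ$ and $\|X\|_F^2\le\sqrt K\|X^TX\|_F$. On the event of Lemma 1 we therefore have

$$\|AP^T\|+\|\hat A\|\lesssim1,\qquad|\langle X,\hat AX\rangle|\lesssim\|X^TX\|_F\quad\text{for all }X\in\mathbb R^{m\times K}. \tag{17}$$

**Lemma 2.** *It is likely that, for every $H\succ0$ with condition number at most $m$ and every $U\in\mathbb R^{N\times K}$ with $\|U\|\le1$, the matrix $Y=\pi_H(AU)$ satisfies*

$$\|AEY\|_*+\|Y^TEY\|_*\lesssim\delta_0.$$

*Proof.* The left side is homogeneous of degree two in $A$, so assume $\kappa=1$. Let $\psi_i=A_i^T/\sqrt{p_i}$ and $y_i=\pi_H(U^T\psi_i)$. Both have norm at most 1. By duality, the left side is the supremum, over $V\in\mathbb R^{N\times K}$ and $\Theta\in\mathbb R^{K\times K}$ of spectral norm at most 1, of

$$\frac1m\sum_a\varphi(i_a)-\sum_ip_i\varphi(i),\qquad\varphi(i)=\langle V^T\psi_i+\Theta y_i,\ y_i\rangle. \tag{18}$$

First fix $H$ and $\Theta$. Then $|\varphi|\le2$, and $\varphi(i)$ is a 4-Lipschitz function of $(U^T\psi_i,V^T\psi_i)$. By symmetrization and Fact 2, applied on a countable dense set, the expected supremum of (18) over $U$ and $V$ is at most

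$$\frac Cm\,\mathbb E\Big\|\sum_a\psi_{i_a}\xi_a^T\Big\|_*\le\frac Cm\sqrt K\sqrt{mK}=\frac{CK}{\sqrt m}.$$

By McDiarmid's inequality, the supremum exceeds its mean by $t$ with probability at most $\exp(-mt^2/8)$.

Next we discretize $H$ and $\Theta$. Each cone in question is $T\mathbb R^K_+$ for a symmetric $T$ with $m^{-1/2}I\preceq T\preceq I$. Suppose two such matrices satisfy $\|T-T'\|\le m^{-3}$. Let $y,y'$ be the projections onto their cones of a vector $u$ with $\|u\|\le1$. Writing $y=Tx$ with $x\geq0$ and $\|x\|\le\sqrt m$, we see that $y$ is within $m^{-5/2}$ of the other cone. The same holds for $y'$. The variational inequality for projections gives

$$\|y-y'\|^2=\langle u-y',y-y'\rangle+\langle u-y,y'-y\rangle\le2m^{-5/2}.$$

Restricting $T$ and $\Theta$ to $m^{-3}$-nets therefore changes (18) by $O(1/m)$. There are at most $(3m^3)^{2K^2}$ pairs of net points. A union bound with $t=CK\sqrt{\log m/m}$ completes the proof. ∎

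### B Proof of Theorem 1

Work on the events of Lemmas 1 and 2. Let $\hat X$ be any landmark solution, and put $\hat G=\hat X^T\hat X$ and $H=H(\hat X)$.

*Step 1: boundedness.* Pairing (5) with $\hat X$ and using (17),

$$\|\hat G\|_F^2\le\mathrm{tr}(\hat GH)=\langle\hat X,\hat A\hat X\rangle+\langle\hat X,\hat R\rangle\le C\|\hat G\|_F+K^{1/4}\|\hat G\|_F^{1/2}/m. \tag{19}$$

Hence $\|\hat G\|_F\lesssim1$, $\|H\|\lesssim1$ and $|\langle\hat X,\hat R\rangle|\lesssim\delta_0$. The condition number of $H$ is at most $Cm^{1/4}\le m$.

*Step 2: matching moments.* Let $\hat U=\hat XH^{-1/2}$, so that $\|\hat U\|\le1$. Put $Y=X^\star H^{1/2}$ and $\hat Y=\hat XH^{1/2}$. Condition (5) says that $\hat X=\Phi_H(\hat A\hat X+\hat R)$. By (7),

$$Y=\pi_H(AP^T\hat U),\qquad\hat Y=\pi_H(\hat A\hat U+\hat RH^{-1/2}).$$

We compare both with $Y^\circ=\pi_H(AJ\hat U)$, for which $PY^\circ=\pi_H(PAJ\hat U)$. Since $\|\hat RH^{-1/2}\|_F\le\eta$, Lemma 1 and nonexpansiveness give

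$$\|Y-Y^\circ\|_F+\|\hat Y-PY^\circ\|_F\lesssim\eta\sqrt K.$$

These differences have rank at most $K$, so their nuclear norms are $O(\delta_0)$. The matrices $Y$, $\hat Y$, $Y^\circ$, $PY^\circ$, $A$ and $AP^T$ all have spectral norm $O(1)$. Since $\|J\hat U\|\lesssim1$, Lemma 2 applies to $Y^\circ$ by homogeneity. Define

$$\Gamma=AY-AP^T\hat Y,\qquad\Lambda=Y^TY-\hat Y^T\hat Y.$$

The triangle inequality now gives $\|\Gamma\|_*+\|\Lambda\|_*\lesssim\delta_0$. We choose $C_0$ so that $\|\Gamma\|_*$, $\|\Lambda\|_*$ and $|\langle\hat X,\hat R\rangle|$ are each at most $\delta$.

*Step 3: stationarity.* Let $G=X^{\star T}X^\star$. Then $G-\hat G=H^{-1/2}\Lambda H^{-1/2}$ has Frobenius norm at most $\delta/\gamma\le\gamma$. Consequently

$$G\preceq2H,\qquad\|X^\star H^{-1/2}\|\le\sqrt2,\qquad\|G\|_F\lesssim1. \tag{20}$$

Let $B=AP^T\hat X$ and $S^\star=X^\star H-B$. Then $S^\star\ge0$, $\langle S^\star,X^\star\rangle=0$ and $AX^\star-B=\Gamma H^{-1/2}$. Therefore

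$$(X^\star X^{\star T}-A)X^\star-S^\star=X^\star H^{-1/2}\Lambda H^{-1/2}-\Gamma H^{-1/2}-X^\star(H-\hat G).$$

The matrix $H^{1/2}(H-\hat G)$ has rank $k$ and spectral norm at most $\gamma^{3/2}$. By (20),

$$\|(X^\star X^{\star T}-A)X^\star-S^\star\|_F\le(1+\sqrt2)\,\delta/\sqrt\gamma+\sqrt{2k}\,\gamma^{3/2}. \tag{21}$$

With (15), this proves the first claim.

*Step 4: the objective value.* We have

$$\tfrac12\big|\|G\|_F^2-\|\hat G\|_F^2\big|=\tfrac12\big|\langle H^{-1/2}(G+\hat G)H^{-1/2},\Lambda\rangle\big|\le\tfrac32\delta.$$

Complementarity gives $\langle X^\star,B\rangle=\|Y\|_F^2$. Together with the equality in (19), this yields

$$\langle X^\star,AX^\star\rangle-\langle\hat X,\hat A\hat X\rangle=\mathrm{tr}\,\Lambda+\langle X^\star H^{-1/2},\Gamma\rangle+\langle\hat X,\hat R\rangle.$$

The right side is at most $(2+\sqrt2)\delta$ in absolute value. The two errors add up to less than $5\delta$. ∎

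### C Proof of Theorem 2

*Part 1.* Let $G=X^TX$ and $\Delta=X^TEX$, so that $PX$ has Gram matrix $G+\Delta$. Since $X$ is covered, $\|X\|_F^2\le2\sqrt K$ and $\|X_i\|^2\le\kappa^2p_i/\gamma$. For any fixed $M$, independence of the landmarks gives

$$\mathbb E\|M^TEX\|_F^2\le\frac1m\sum_i\frac{\|M_i\|^2\|X_i\|^2}{p_i}.$$

Moreover, $\langle G,\Delta\rangle$ is a centered average of $m$ independent variables $X_{i_a}GX_{i_a}^T/p_{i_a}\in[0,\kappa^2]$. Hence it is likely that

$$\|\Delta\|_F^2\lesssim\frac{\kappa^2\sqrt K}{\gamma m},\qquad|\langle G,\Delta\rangle|\lesssim\frac{\kappa^2}{\sqrt m},\qquad\|AEX\|_F\lesssim\eta\|X\|_F,\qquad\|PX\|_F\lesssim\|X\|_F.$$

By the first two bounds, the quartic terms of $g_{\hat A}(PX)$ and $g_A(X)$ differ by $O(\delta)$.

For the quadratic terms, let $X'=JPX$. Each quantity in the list

$$\langle PX,\hat APX\rangle,\qquad\langle X',AX'\rangle,\qquad\langle\Pi X,A\Pi X\rangle,\qquad\langle X,AX\rangle$$

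differs from the next by $O(\eta\|X\|_F^2)=O(\delta)$. The first comparison follows from Lemma 1. The second follows from $A(X'-\Pi X)=\Pi AEX$, and the third from $\|A(I-\Pi)\|\le\eta$.

*Part 2.* The function $F_A$ is coercive, so minimizers exist. By (4), a minimizer satisfies $X=\Phi_H(AX)$ with $H=H(X)$. By (7),

$$\|X_iH^{1/2}\|\le\|A_iXH^{-1/2}\|\le\|A_i\|.$$

This row bound plays the role of Lemma 1 of [1]. Squaring and summing gives $\|X^TX\|_F^2\le\mathrm{tr}(X^TXH)\le\|A\|_F^2\le4$.

*Part 3.* The claim does not involve $\gamma$, so take $\gamma=\sqrt\delta$. Let $X^\circ$ minimize $F_A$, and let $\hat X$ minimize $F_{\hat A}$, with extension $X^\star$. Parts 1 and 2, Theorem 1 and (4) give

$$\min g_{\hat A}\le g_{\hat A}(PX^\circ)\le g_A(X^\circ)+C\delta\le\min g_A+CK\delta,$$

$$\min g_A\le g_A(X^\star)\le g_{\hat A}(\hat X)+5\delta\le\min g_{\hat A}+CK\delta.\qquad∎$$

### D Proof of Corollary 1

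From now on $\gamma$ satisfies (9).

**Lemma 3.** *On the event of Lemma 1, run projected gradient descent on $F=F_{\hat A}$ with step size $\alpha=c/\sqrt K$, from a nonnegative point with $F\le C$. It reaches a landmark solution in $O(\sqrt Km^2)$ iterations, and $F$ never increases.*

*Proof.* By (4) and (17), $F\ge-C$, and $\|X\|\lesssim1$ on the initial sublevel set. On a spectral-norm ball of constant radius, $\nabla F$ has Frobenius norm $O(\sqrt K)$. It is also $O(1)$-Lipschitz there, because $X^TX\mapsto H(X)$ is a projection onto a convex set. The descent lemma thus applies to every step $X\to X^+$ and gives $F(X^+)\le F(X)-\|X^+-X\|_F^2/(2\alpha)$.

The matrix $\hat S=(X^+-X+\alpha\nabla F(X))/(2\alpha)$ is nonnegative and orthogonal to $X^+$. It satisfies $\|\frac12\nabla F(X^+)-\hat S\|_F\le\|X^+-X\|_F/\alpha$. So every step either produces a landmark solution or lowers $F$ by at least $\alpha/(2m^2)$. ∎

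Suppose $X_0$ is covered, and let $\hat X$ be obtained by Lemma 3 from $PX_0$. Theorems 1 and 2, together with (4) and (9), give

$$\mathcal G_A(X^\star)\le8\epsilon,\qquad g_A(X^\star)\le F_{\hat A}(\hat X)+O(\epsilon)\le F_{\hat A}(PX_0)+O(\epsilon)\le g_A(X_0)+O(\epsilon). \tag{22}$$

For the corollary, take $A=\bar Z$ and define $\kappa$ and $p$ by

$$\kappa^2p_i=\|\bar Z_i\|^2+\|(X_0)_iH(X_0)^{1/2}\|^2+1/N.$$

The middle terms sum to at most $4+K\gamma^2\le5$, so $1\le\kappa^2\le7$. Condition (3) holds and $X_0$ is covered, so (22) applies. Computing the weights, the landmark block and $AP^T\hat X$ takes $O(K\,\mathrm{nnz}(\bar Z)+NK^2+m^2)$ operations. Lemma 3 takes $\mathrm{poly}(m)$ operations, and (8) takes $N$ NNLS solves. ∎

### E Proof of Theorem 3

By A2 and Markov's inequality, it is likely that $Z'$, $Z''$ and $Z'''$ are all within $O(\epsilon)$ of $\bar Z$ in Frobenius norm.

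**Lemma 4.** *It is likely that $\kappa^2\lesssim L$, that $A=DZ'D$ satisfies (3), and that $\|A-\bar Z\|_F\lesssim\epsilon$.*

*Proof.* The first claim follows from $\mathbb E\sum_iw_i\le4L(1+L\epsilon^2)+6\lesssim L$.

Call row $i$ *missed* if $w_i<\|\bar Z_i\|^2$. Let $a=\|\bar Z_i\|>0$, $\sigma_i^2=\mathbb E\|Z_i-\bar Z_i\|^2$ and $v=L\sigma_i^2/n$. Cantelli's inequality for $\langle Z^{(l)}_i,\bar Z_i\rangle/a$ shows that $\|Z^{(l)}_i\|\ge a/2$ with probability at least

$$\frac{a^2}{a^2+4v}\ge\min\Big\{\frac12,\frac{a^2}{8v}\Big\}.$$

Given this event, $|(Z^{(l)}u_l)_i|\ge a/2$ with probability at least $0.3$, and then row $i$ is not missed. The $L$ trials are independent, so

$$a^2\,\mathbb P(i\text{ is missed})\le a^2\exp(-0.15L)+a^2\exp\Big(-\frac{na^2}{27\sigma_i^2}\Big)\le a^2\epsilon^2+\frac{10\sigma_i^2}n.$$

Summing over $i$, the missed rows of $\bar Z$ have expected total squared norm at most $11\epsilon^2$. It is thus likely that this total is $O(\epsilon^2)$.

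It is also likely that all $N$ estimates $r_i$ are within a factor 2. A row with $D_{ii}=1$ then has $\|Z'_i\|^2\le16w_i=\kappa^2p_i$. Since $\|A\|_F\le1+O(\epsilon)\le2$, condition (3) holds.

A row with $D_{ii}=0$ has $\|Z'_i\|^2>4w_i$. If it is not missed, then $\|Z'_i\|>2\|\bar Z_i\|$, and so $\|\bar Z_i\|\le\|Z'_i-\bar Z_i\|$. Hence $\|(I-D)\bar Z\|_F\lesssim\epsilon$. Finally, $\|A-\bar Z\|_F\le\|Z'-\bar Z\|_F+2\|(I-D)\bar Z\|_F\lesssim\epsilon$. ∎

Given the weights, $P$ is independent of $(A,D,Z'')$, and $X_0$ is covered. The preceding sections therefore apply conditionally. Let $X^\star$, $B$ and $S^\star$ be as in Section B; the algorithm never computes them. They satisfy (20)–(22), and the right side of (21) is $O(\epsilon)$.

Since $A=AD$ and $\|\hat XH^{-1/2}\|\le1$,

$$\nu:=\|(B_1-B)H^{-1/2}\|_F\le\|(Z''-A)DP^T\|_F.$$

The mean square of the right side over $P$ is $\|(Z''-A)D\|_F^2$. Hence it is likely that $\nu\lesssim\epsilon$. We condition on all of the events so far.

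**Lemma 5.**

1. *$\Psi(X^\star)\lesssim\epsilon^2$ and $\Psi(X_1)+\|X_1-X^\star\|_F^2\lesssim\epsilon^2/\gamma$. Also $\ell\lesssim1$.*
2. *Every $X\ge0$ with $\Psi(X)\lesssim\epsilon^2$ satisfies $\mathcal G_{\bar Z}(X)\lesssim\epsilon$ and $|g_{\bar Z}(X)-g_A(X^\star)|\lesssim\epsilon$.*

*Proof.* Let $\tau=\|(X^\star-X_1)H^{1/2}\|_F$. We have $S_1-S^\star=(X_1-X^\star)H-(B_1-B)$. Both $(X_1,S_1)$ and $(X^\star,S^\star)$ are nonnegative complementary pairs, so

$$0\le\langle S_1,X^\star\rangle\le\langle S_1-S^\star,X^\star-X_1\rangle\le\nu\tau-\tau^2.$$

It follows that $\tau\le\nu$, $e(X^\star)\le\nu^2/2$ and $\|S_1-S^\star\|_F\lesssim\epsilon$. Thus $X^\star$ is complementary to the *known* matrix $S_1$ up to order $\epsilon^2$, which is why a convex repair is possible.

Now let $X\ge0$ satisfy $e(X)\lesssim\epsilon^2$, and put $V=X-X^\star$. Then $\|VH^{1/2}\|_F\lesssim\epsilon$ and $\|V\|_F^2\lesssim\epsilon^2/\gamma\le\epsilon$. By (20), $\|X\|\lesssim1$ and

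$$\|XX^T-X^\star X^{\star T}\|_F\le2\sqrt2\,\|VH^{1/2}\|_F+\|V\|_F^2\lesssim\epsilon. \tag{23}$$

These bounds apply to $X_1$, because $e(X_1)=0$. Thus $\ell\lesssim1$, and

$$\|R-(X^\star X^{\star T}-A)\|_F\lesssim\epsilon,\qquad\|Q-(RX_1-S_1)\|_F\lesssim\epsilon. \tag{24}$$

By (21) and (24), $\|RX^\star-S_1\|_F\lesssim\epsilon$, and so $\phi(X^\star)\lesssim\epsilon^2$. Moreover $\|Q\|_F\lesssim\epsilon+\|X^\star-X_1\|_F\lesssim\epsilon/\sqrt\gamma$. As $\Psi(X_1)=\frac12\|Q\|_F^2$, part 1 follows.

For part 2, $\Psi(X)\lesssim\epsilon^2$ gives $\langle S_1,X\rangle\lesssim\epsilon^2$ and, by (24), $\|RX-S_1\|_F\lesssim\epsilon$. Applying (23) to $X$ and $X_1$ gives $\|(XX^T-\bar Z)-R\|_F\lesssim\epsilon$. Now (15) with $S=S_1$ bounds the gap. The bound on the objective follows from (23), Lemma 4 and $\|X^\star X^{\star T}\|_F\lesssim1$. ∎

**Lemma 6.** *Over the samples of Step 5, $\mathbb E\Psi(\bar X)\lesssim\epsilon^2$.*

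*Proof.* The argument is the usual one for proximal stochastic gradients [23], except that the variance is controlled by $\Psi$ itself. Put $V=X_t-X_1$ and

$$\zeta_t=\nabla_t-\nabla\phi(X_t)=(R'_t-R)(R''_tV+Q)+R(R''_t-R)V.$$

Given $X_t$, the two terms are centered and uncorrelated. Each batch has mean squared Frobenius error at most $v=\gamma/4$. Using $\|V\|_F^2\le2e(X_t)/\gamma$ and $\ell\ge\max\{1,\|R\|^2\}$,

$$\mathbb E\big[\|\zeta_t\|_F^2\mid X_t\big]\le2v\,\phi(X_t)+v(v+\ell)\|V\|_F^2\le\ell\,\Psi(X_t). \tag{25}$$

Up to a constant, $e(X)=\frac12\|XH^{1/2}\|_F^2-\langle B_1,X\rangle$. Hence $X_{t+1}$ minimizes $e(X)+\langle\nabla_t,X\rangle+\ell\|X-X_t\|_F^2$ over $X\ge0$. With $d_t=\|X_t-X^\star\|_F^2$, strong convexity gives

$$e(X_{t+1})+\langle\nabla_t,X_{t+1}-X^\star\rangle\le e(X^\star)+\ell\big(d_t-d_{t+1}-\|X_{t+1}-X_t\|_F^2\big).$$

The function $\phi$ is convex and $\ell$-smooth, so

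$$\phi(X_{t+1})\le\phi(X^\star)+\langle\nabla\phi(X_t),X_{t+1}-X^\star\rangle+\tfrac\ell2\|X_{t+1}-X_t\|_F^2.$$

Adding the two inequalities and applying Young's inequality,

$$\Psi(X_{t+1})\le\Psi(X^\star)+\ell(d_t-d_{t+1})+\frac{\|\zeta_t\|_F^2}{2\ell}+\langle\zeta_t,X^\star-X_t\rangle.$$

Take expectations, which are finite by induction. Using (25) and summing over $t$,

$$\frac12\sum_{t=2}^{s+1}\mathbb E\Psi(X_t)\le s\Psi(X^\star)+\ell d_1+\tfrac12\Psi(X_1)\lesssim s\epsilon^2.$$

The last step uses Lemma 5 and $s\ge1/\gamma$. Convexity of $\Psi$ finishes the proof. ∎

*Accuracy.* By Lemma 6 it is likely that $\Psi(\bar X)\lesssim\epsilon^2$. Claim 3 of the theorem then follows from Lemma 5, (22) and $|g_A(X_0)-g_{\bar Z}(X_0)|\lesssim\epsilon$.

*Samples and time.* The number of samples is at most $4n+L+2s\lceil4\sigma^2/\gamma\rceil$. This is $O(\sigma^2/\epsilon^2+1/\epsilon)$ because $\gamma\ge\epsilon$. The running time is polynomial by Lemma 3.

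*Memory.* Since $\kappa^2\lesssim L$, (10) gives $m=\tilde O(K^2\gamma^{-4})=\tilde O(K^{10/3}\epsilon^{-8/3})$. Steps 2 and 3 store $O(m^2+m\log2N)=O(m^2+N)$ numbers. The other steps store a bounded number of matrices of size at most $N\times K$, with products $X_1X_1^TM$ evaluated as $X_1(X_1^TM)$.

*Grid search.* The minimizers of $F_{\hat A}$ lie in a spectral-norm ball of constant radius, on which $F_{\hat A}$ is $O(\sqrt K)$-Lipschitz. A grid of $\exp(\tilde O(mK))$ points, scanned one at a time, therefore contains a point within $\epsilon$ of the minimum value. Starting Lemma 3 at the best grid point gives $F_{\hat A}(\hat X)\le F_{\hat A}(PX^\circ)+\epsilon$, where $X^\circ$ minimizes $F_A$.

As in (22), Theorem 2 and (4) yield $g_A(X^\star)\le\min g_A+O(\epsilon)$. A minimizer of $g_{\bar Z}$ has $\|X^TX\|_F\le2$, so $\min g_A\le\min g_{\bar Z}+O(\epsilon)$. Lemma 5 transfers the bound to $\bar X$. ∎

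### F Proof of Proposition 1

*Part 1.* Let $Z=\xi\,e_1e_1^T$ with $\xi\sim\mathcal N(z,\sigma^2)$ and $z\in\{\frac12,\frac12+3\epsilon\}$. Let the only nonzero entry of $X_0$ be $(X_0)_{11}=2^{-1/2}$.

Suppose $X$ is a valid output for both values of $z$, and let $x$ be its first row. The objective bound for $z=\frac12$ gives $\|x\|^2\ge\frac12-\sqrt{2\epsilon}\ge0.4$. Consider the coordinates $j$ at which $\min\{x_j,(\nabla g_{\bar Z}(X))_{1j}\}=x_j$ for at least one value of $z$. They contribute at most $2\epsilon^2$ to $\|x\|^2$.

On the other coordinates, the two projected gradients differ by $6\epsilon x_j$. Their distance is then at least $6\epsilon\sqrt{0.4-2\epsilon^2}>2\epsilon$, a contradiction. A valid output therefore identifies $z$. The Kullback–Leibler divergence between the two laws is $9\epsilon^2/(2\sigma^2)$ per sample, and Pinsker's inequality gives the claim.

*Part 2.* Let $r=\lfloor1/(17\epsilon^2)\rfloor$ and $h=\lceil N/2\rceil$. By the Gilbert–Varshamov bound, there are $2^{\Omega(hr)}$ matrices in $\{0,1\}^{h\times r}$ that pairwise differ in at least a quarter of their entries. Place each of them, with its transpose, in the off-diagonal blocks of an $N\times N$ matrix, and divide by $\sqrt{2hr}$.

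The resulting matrices have Frobenius norm at most 1. The difference of any two has Frobenius norm at least $1/2$ and rank at most $2r$, so its spectral norm is at least $1/\sqrt{8r}$. Splitting a leading eigenvector into its positive and negative parts gives a unit vector $x\ge0$ with $\|(M-M')x\|\ge1/(4\sqrt r)$. At $X=(x,0,\dots,0)$ the two gradients differ by at least $1/(2\sqrt r)>2\epsilon$. All of these matrices must therefore have distinct encodings. ∎
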